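# The Price of an Unknown Diameter in Near-optimal Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tossou, Basu and Dimitrakakis state that UCRL-V has regret $\tilde O(\sqrt{DSAT})$ at every horizon, without knowing the diameter $D$. We study how far the hidden logarithms can be reduced. We prove that every learner that does not know $D$ has worst-case regret $\Omega((\ln S)^{1/4}\sqrt{DSAT})$, so the classical lower bound cannot be attained up to a constant. For MDPs with known rewards and boundedly many successors, the exponent $1/4$ is exact: we achieve regret $(\ln SA)^{1/4}\sqrt{DSAT}$ up to powers of $\ln(T/SA)$, and the fourth root disappears when $D$ is known. Finally, we show that the subset-wise Bernstein constraints of UCRL-V cost a factor $\sqrt{\ln\min\{D,S\}}$ in its leading term.

## 1 Introduction

**Regret in communicating MDPs.** A learner acts for $T$ rounds in a Markov decision process (MDP) with $S\ge2$ states, $A\ge2$ actions, rewards in $[0,1]$ and an unknown transition kernel $p$.

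**Definition 1 (Diameter).** The diameter $D$ is the maximum, over ordered pairs of distinct states, of the least expected time in which a policy travels from the first to the second. The MDP is *communicating* if $D<\infty$.

The optimal gain $g^*$ of a communicating MDP does not depend on the initial state. Writing $r_t$ for the reward of round $t$, we set
$$\mathrm{Regret}(T)=\sum_{t=1}^T(g^*-r_t).$$

**The bound stated for UCRL-V.** Jaksch et al. (2010) proved a lower bound $\Omega(\sqrt{DSAT})$, which holds even if $D$ is known. Tossou et al. (2019) proposed UCRL-V, an optimistic algorithm with an empirical Bernstein constraint for every subset of next states. With $B=32SA\ln T$, they state a regret bound of order
$$\sqrt{DSAT\,\min\{\ln(D+1),S\}\,\ln\tfrac{8T}{SA}\,\ln\tfrac{BS}{\delta}}\;+\;DSA\ln\tfrac{8T}{SA}\,\ln\tfrac B\delta \tag{1}$$
with probability $1-\delta$. This statement is unusual because it gives the near-optimal rate at *every* horizon to a learner that is *not told* $D$. We ask whether these two features together have a price, and whether the factor $\min\{\ln(D+1),S\}$ is real. We neither use nor re-examine the proof of (1).

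**Related work.** Boone and Zhang (2024) and Zamir, Zurek and Chen (2026) obtain the near-optimal leading term without prior knowledge, with larger additive terms. Adapting to the *bias span* is known to be costly (Fruit et al., 2018; Zamir, Zurek and Chen, 2026), and these are the closest lower bounds to ours. They do not exclude regret $O(\sqrt{DSAT})$, since the span can be small when $D$ is huge. Moreover, the diameter can be estimated (Zhang and Ji, 2019; Tarbouriech et al., 2021), which suggests that ignorance of it might be free.

For episodic MDPs, Zamir, Boone, Zurek and Chen (2026) remove all logarithms from the leading term. Chen (2026) shows that the horizon-free episodic problem needs a factor $\sqrt{\ln\ln\ln S}$, by encoding contexts in the time left in an episode. To our knowledge, no lower bound of larger order than $\sqrt{DSAT}$ was known for communicating MDPs.

**Our Contributions.**

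- We prove that every learner ignorant of $D$ loses a factor $[\ln(S/\delta)\ln(1/\delta)]^{1/4}$ over $\sqrt{DSAT}$ (Theorem 2). A leading term free of $\ln S$ forces an additive term of order $DSA\ln S$ (Corollary 4).
- For known rewards and boundedly many successors, we show that the exponent $1/4$ is attained, and that it drops to zero when $D$ is known (Theorem 5).
- We construct MDPs on which UCRL-V loses a factor $\sqrt{\ln\min\{D,S\}}$ on top of its confidence level (Theorem 9). This is the factor $\sqrt{\min\{\ln(D+1),S\}}$ of (1) whenever $D\le S^{O(1)}$.

Section 2 describes the constructions and Section 3 states the results. Complete proofs follow the conclusion.

## 2 Methodology

### 2.1 Constructing MDPs with Many Hidden States

Let $S\ge50$, $m=\lceil 2S/5\rceil$, $H=S-2m$ and $K=m(A-1)$. Then $\sqrt S\le H\le K/2$ and $K\ge SA/5$. As in Jaksch et al. (2010), a tree gives access to many actions. There are three kinds of states.

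- **Home.** This is the initial state. Action 1 stays at home and pays $1/2$. The other actions lead to node 1 of the tree.
- **Tree nodes $1,\dots,2m-1$.** From $i<m$, action 1 leads to $2i$ and the others to $2i+1$. From a leaf $i\ge m$, action 1 leads home. The other $K$ leaf–action pairs are called *probes*.
- **$H$ hidden states.** Every action pays $1$ and leads home, with one exception: if the state is *open*, action 1 stays there.

All other rewards are zero. An injection $\phi$ assigns a probe to each hidden state $z$. The probe $\phi(z)$ leads to $z$ with probability $q_z$ and otherwise stays at its leaf. Unassigned probes always stay. Travelling through home shows that
$$D\le 2+2\log_2S+\max_z 1/q_z. \tag{2}$$

Suppose that no open state is entered in $T$ rounds. Each round in a hidden state can then be paired with the preceding departure from home, which pays $0$. Hence
$$\textstyle\sum_{t\le T}r_t\le \tfrac12\,(T-\text{number of probes played}). \tag{3}$$
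In particular, $g^*=1/2$ if no state is open, and $g^*=1$ otherwise. The regret is nonnegative in both cases.

### 2.2 Spending a Regret Budget

For the upper bound, rewards are known and deterministic, and each state–action pair $x$ has at most $\Gamma$ successors. Put
$$\tau=T/(SA),\qquad \Lambda=\ln\tau,\qquad L=\lceil2\ln T\rceil .$$
Every call of a subroutine starts with empty counts. If $x$ has been played $N_x\ge1$ times in the call, let $n_x$ be the largest power of two not exceeding $N_x$, and let $\bar p_x$ be the empirical law of its first $n_x$ successors. For an unplayed pair, $n_x=0$.

The first subroutine tries to earn a target reward $g$ per round. It is real-time dynamic programming (Barto et al., 1995) with a bonus of order $1/n$, as in Lee and Oh (2025). The bonus grows with the values $y$, so the learner tries harder wherever it has been unlucky.

> **Algorithm 1: Target$(g,\epsilon)$**
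>
> 1. Set $\theta=\epsilon/(100\Lambda)$, $\rho=340\Gamma\Lambda/\theta$, $c(x)=g+\epsilon/4-r(x)$, and $y(s)=0$ for all $s$.
> 2. In each round, let $\tilde p_x(s')=(\bar p_x(s')-\rho/n_x)_+$, with $\tilde p_x=0$ if $x$ is unplayed.
> 3. At the current state $s$, choose $x=(s,a)$ minimising $c(x)+\tilde p_xy$. If this minimum exceeds $y(s)$, raise $y(s)$ to it. Play $a$.

Given a budget $R$, a call of Target *fails*, and is stopped, once $\sum(g-r_t)\ge R$ over its rounds. The second subroutine searches for a good target and then backs off.

> **Algorithm 2: Budget$(R)$**
>
> 1. Set $\epsilon_j=\frac14(3/4)^j$ and $g_0=0$. Let $J$ be the last index with $\epsilon_J\ge1/\tau$.
> 2. For $j=0,\dots,J-1$, call Target$(g_j+2\epsilon_j,\epsilon_j)$ for at most $\lceil\Lambda^2R/\epsilon_j\rceil$ rounds. Set $g_{j+1}=g_j$ if it fails, and $g_{j+1}=g_j+\epsilon_j$ otherwise.
> 3. For $j=J,\dots,0$, call Target$(g_j-\epsilon_j,\epsilon_j)$ until it fails.

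### 2.3 Scheduling the Estimation of the Diameter

The right budget is $\sqrt{DSAT}$, so we test guesses $d$ for the diameter.

> **Algorithm 3: Certify$(d)$**
>
> 1. Fix a state $o$. For each $z\ne o$ in turn, make attempts until the score of $z$, initially $0$, reaches $L$.
> 2. An attempt lasts $36d$ rounds. It scores $+1$ if it visits $o,z,o$ in this order, and $-2$ otherwise.
> 3. Each attempt uses a deterministic history-dependent policy. This policy is chosen jointly with a kernel $q$ to maximise the probability of success, subject to $\|\sqrt{q_x}-\sqrt{\bar p_x}\|_2^2\le\Gamma L/n_x$ for all played $x$.
> 4. Accept when all states are done. Reject if this has not happened after $\lceil\Lambda^3SAL\rceil$ attempts.

**The full learner** calls Certify$(d)$ for $d=1,2,4,\dots$, until a call accepts or $R_0=\lceil T/\sqrt L\rceil$ rounds have passed. It then runs Budget$(\sqrt{dSAT})$ in the first case and Budget$(R_0)$ in the second.

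### 2.4 Writing the UCRL-V Bonus as an Integral

Consider an episode of UCRL-V starting at time $t$, and a pair with count $N$ and empirical law $\bar p$. A set $U$ of next states has width
$$w(U)=\sqrt{\frac{2\beta_t\,\bar p(U)(1-\bar p(U))}{N}}+\frac{7\beta_t}{3(N-1)},$$
read as infinite for $N\le1$. Tossou et al. take $\beta_t=\ln(16S^2A\ln t/\delta)$, and we allow other sequences too. Given values $u$, their optimistic transition gives each set $U$ of best states the mass $\min\{1,\bar p(U)+w(U)\}$. Therefore
$$\tilde pu=\min u+\int_{\min u}^{\max u}\min\{1,\ \bar p(u>z)+w(\{u>z\})\}\,dz. \tag{4}$$
The bonus is thus governed by
$$\Phi(p,u)=\int\sqrt{p(u>z)\,(1-p(u>z))}\,dz,$$
which can be much larger than the standard deviation of $u$. We use three further properties of UCRL-V.

- **U.1** A deterministic reward $r$ is replaced by $\tilde r\ge r$, with $\tilde r\le r+7\beta_t/(3(N-1))$ for $N\ge2$.
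- **U.2** The policy is greedy for a vector $u$ such that $\max_a(\tilde r+\tilde pu)-u$ has span at most $t^{-1/2}$.
- **U.3** An episode ends as soon as the sum of $1/\max\{1,N\}$ over its rounds reaches $1$, where $N$ is the count of the played pair at the start of the episode. This is their *extended doubling trick*.

## 3 Theoretical Analysis

In the lower bound, the learner may be randomised and may know $S$, $A$, $T$, $\delta$ and the rewards.

**Theorem 2 (Lower Bound for an Unknown Diameter).** *Let $S\ge50$, $A\ge2$, $0<\delta\le1/20$ and $T\ge SA\ln^3(S/\delta)$. For every learner there is a communicating MDP, of some diameter $D$ and with at most two successors per pair, on which*
$$\mathrm{Regret}(T)\ge\frac1{50}\Big(\ln\frac S\delta\,\ln\frac1\delta\Big)^{1/4}\sqrt{DSAT}$$
*with probability greater than $\delta$. The MDP obtained for $\delta=1/20$ also has $\mathbb E\,\mathrm{Regret}(T)\ge10^{-3}(\ln S)^{1/4}\sqrt{DSAT}$.*

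**Proof Sketch.** Finding a typical hidden state takes about $D$ plays of each probe, but finding all of them takes about $D\ln S$. In between, a missing state may be missing through bad luck, or because the diameter is $\ln S$ times larger. In the second case it may be the best state of the MDP. A second-moment argument shows that one such state can hide among the unlucky ones. This gives the following trade-off, in the spirit of Lattimore (2015).

**Lemma 3 (Trade-off between two diameters).** *Let $S,A,\delta$ be as above, and let $\ell\ge\ln S\cdot\ln(S/\delta)$ be an integer. For every $T$ and every learner, some MDP of Section 2.1 satisfies one of the following:*

1. *$D\le8\ell/\ln(S/\delta)$ and $\mathbb P(\mathrm{Regret}(T)\ge SA\ell/100)>\delta$;*
2. *$D\le8\ell/\ln(1/\delta)$ and $\mathbb P(\mathrm{Regret}(T)\ge T/2)>\delta$.*

**Corollary 4 (Bounding the additive term).** *Let $S,A,\delta$ be as above, $T\ge256SA\ln^3(S/\delta)$, $a\ge1$ and $b\ge0$. Suppose a learner has $\mathrm{Regret}(T)\le a\sqrt{DSAT\ln(1/\delta)}+bDSA$ with probability at least $1-\delta$ on every communicating MDP. Then*
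$$a^2\big(a^2\ln(1/\delta)+b\big)\ge10^{-8}\ln(S/\delta).$$

For constant $a$ and $\delta$, this forces $b=\Omega(\ln S)$.

**Theorem 5 (Matching Upper Bound).** *Let $T\ge SA\ln(SA)$. Consider communicating MDPs with known deterministic rewards and at most $\Gamma$ successors per pair. There is a learner, not given $D$, that on each of them has*
$$\mathrm{Regret}(T)\le C_\Gamma\,\ln^7\!\Big(\frac{8T}{SA}\Big)\,(\ln SA)^{1/4}\sqrt{DSAT}$$
*with probability at least $19/20$. If $D$ is given, the bound improves to $C_\Gamma\ln^5(8T/SA)\sqrt{DSAT}$. The constant $C_\Gamma$ depends only on $\Gamma$.*

To compare the two theorems, fix $\Gamma\ge2$ and $\delta=1/20$. Let $S\to\infty$ with $A\le S^{O(1)}$ and $\ln^3(20S)\le T/SA\le\exp((\ln S)^{o(1)})$. On this class, the best achievable ratio of regret to $\sqrt{DSAT}$ is
$$(\ln S)^{1/4+o(1)}\ \text{ if $D$ is unknown},\qquad\text{at most }(\ln S)^{o(1)}\ \text{ if $D$ is known}.$$

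**Proof Sketch.** Target cannot afford a union bound over states, so its estimates are wrong at some of them. We show that the damage stays near those states and is small on average. Only Certify pays for a union bound, and the cut-off $R_0$ limits that payment.

The regret is at most $T=\sqrt{\tau/D}\sqrt{DSAT}$. We may therefore assume that $D\le\tau$ and that $\tau$ exceeds a large constant depending on $\Gamma$. The next three lemmas are stated under these assumptions and those of Theorem 5, and $C$ depends only on $\Gamma$.

**Lemma 6 (Reaching a feasible target).** *Let $1/\tau\le\epsilon\le1$ and $-1\le g\le g^*-\epsilon$. With probability at least $1-C/\Lambda^2$, Target$(g,\epsilon)$ satisfies $\sum_{t\le N}(g-r_t)<\Lambda^5DSA/\epsilon$ for all $N\le T$.*

**Lemma 7 (Regret for a given budget).** *With probability at least $1-C/\Lambda$, Budget$(R)$ has regret at most $C\Lambda^5(R+DSAT/R)$ over at most $T$ rounds.*

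**Lemma 8 (Testing the diameter).** *Let $d\le2\tau$. Except with probability $C/\Lambda^2$, Certify$(d)$ accepts if $D\le d$ and rejects if $D>288d$.*

Our last result concerns UCRL-V itself and persists at long horizons.

**Theorem 9 (Lower Bound on the Regret of UCRL-V).** *There are absolute constants $c_0,C_0>0$ such that the following holds. Fix $S\ge C_0$, $A\ge4$ and $D\ge C_0\ln^2S$. Let $\beta_t$ be nondecreasing, with $\ln\ln t\le\beta_t\le t^{1/4}$ for large $t$. There are MDPs $M_T$ of diameter at most $D$ on which UCRL-V satisfies*
$$\mathbb P\Big(\mathrm{Regret}(T)\ge c_0\sqrt{DSAT\,\beta_{\lceil\sqrt T\rceil}\,\ln\min\{D,S\}}\Big)\to1\qquad(T\to\infty).$$

**Proof Sketch.** The factor $\sqrt\beta$ is the familiar cost of a fixed confidence level. The new factor comes from a random walk whose jumps occur at $\nu\asymp\ln\min\{D,S\}$ scales, each carrying variance of order $D/\nu$. The functional $\Phi$ adds the standard deviations of the scales, so it has order $\sqrt{D\nu}$. UCRL-V then over-explores at a constant fraction of the states. The next lemma shows that no Markov chain makes $\Phi$ larger on average.

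**Lemma 10 (Largest size of the subset-wise bonus).** *Let $P$ be a transition matrix on $S$ states with stationary law $\mu$. If $u$ has span at most $D$ and $|Pu-u|\le1$, then*
$$\textstyle\sum_s\mu(s)\,\Phi(P(\cdot|s),u)^2\le6D\ln(1+\min\{D,S\}).$$

## 4 Conclusion

The dependence on $\ln S$ in (1) cannot be removed by any algorithm. On MDPs with known rewards and boundedly many successors, its square root can be lowered to a fourth root and no further, and this loss comes from not knowing $D$. The subset-wise constraints of UCRL-V cause a second loss, which changing $\beta_t$ within the range of Theorem 9 does not repair.

Theorem 2 holds for every large $T$, but its hard MDPs have diameter within logarithmic factors of $T/SA$. It does not exclude regret $O(\sqrt{DSAT})$ for fixed $D$ as $T\to\infty$. Theorem 5 loses powers of $\ln(T/SA)$, and we do not claim that Certify is computationally efficient. It would be interesting to remove these powers and the restriction on successors.

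## 5 Notations

| Symbol | Meaning |
|---|---|
| $x$, $p_x$ | A state–action pair and its transition law |
| $pv$, $\mathrm{Var}_p(v)$ | $\sum_sp(s)v(s)$, and the variance of $v$ under $p$ |
| $\mathrm{sp}(v)$ | The span $\max v-\min v$ |
| $H$, $K$ | Numbers of hidden states and of probes |
| $\lambda_0$, $\lambda_1$ | $\ln(S/\delta)$ and $\ln(1/\delta)$ |
| $\tau$, $\Lambda$, $L$ | $T/(SA)$, $\ln\tau$ and $\lceil2\ln T\rceil$ |
| $\beta_t$, $\Phi$ | Confidence level and bonus functional of UCRL-V |

## 6 Proofs of Section 3: The Lower Bound

### 6.1 Proof of Lemma 3

**Step 1: Choosing the probabilities.** For $i\in\{0,1\}$, put $q_i=\lambda_i/(4\ell)$ and $w_i=(1-q_i)^\ell$. We have $1/q_1\ge1/q_0\ge4\ln S\ge2+2\log_2S$. By (2), an MDP with all $q_z\ge q_i$ has $D\le2/q_i=8\ell/\lambda_i$. Since $1-q\ge e^{-2q}$ for $q\le1/2$,
$$Hw_0\ge\sqrt S\sqrt{\delta/S}=\sqrt\delta,\qquad w_1\ge\sqrt\delta .$$

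**Step 2: Defining three experiments.** Draw independently a uniform injection $\phi$, a uniform hidden state $Z$ and the learner's random seed. Give each hidden state $z$ a sequence of independent coins. The $j$-th play of $\phi(z)$ leads to $z$ exactly when its $j$-th coin shows $1$.

- Under $\mathbb P_0$, all coins have bias $q_0$ and no state is open.
- Under $\mathbb P_1$, the coins of $Z$ have bias $q_1$ instead, and $Z$ is open.
- Under $\mathbb Q$, the coins of $Z$ all show $0$ and the others have bias $q_0$.

The law $\mathbb Q$ is only a tool. Stop each experiment after $\lceil K\ell/10\rceil$ probes or $T$ rounds, whichever comes first. Let $\mathcal E$ be the event that this number of probes is reached. Let $\mathcal G$ be the event that $\phi(Z)$ is played at most $\ell$ times in the stopped experiment.

**Step 3: Showing that the special probe is rarely overplayed.** As $\lceil K\ell/10\rceil\le K(\ell+1)/10$, at most $K/10$ probes are played more than $\ell$ times. Under $\mathbb Q$, the trajectory is determined by $Z$, the seed, the coins and the values of $\phi$ away from $Z$. Given these, $\phi(Z)$ is uniform on $K-H+1\ge K/2$ probes. Hence $\mathbb Q(\mathcal G)\ge4/5$, so
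$$\mathbb Q(\mathcal G\cap\mathcal E^c)\ge\tfrac14\qquad\text{or}\qquad\mathbb Q(\mathcal G\cap\mathcal E)\ge\tfrac{11}{20}.$$

Let $\mathcal F$ be the event that the first $\ell$ coins of $Z$ show $0$. Then $\mathbb P_i(\mathcal F)=w_i$. Couple $\mathbb P_i(\cdot\mid\mathcal F)$ with $\mathbb Q$ by sharing everything except the coins of $Z$. Whenever $\mathcal G$ occurs under $\mathbb Q$, the two stopped trajectories coincide.

**Step 4: The learner stops probing early.** In the first case, $\mathbb P_1(\mathcal F\cap\mathcal G\cap\mathcal E^c)\ge\sqrt\delta/4>\delta$. On this event, $Z$ is not entered in $T$ rounds. By (3), the regret is at least $T/2$. Averaging over $(\phi,Z)$ gives an MDP as in alternative 2.

**Step 5: The learner keeps probing.** In the second case, $\mathbb P_0(\mathcal E\cap\mathcal F)\ge\frac{11}{20}w_0$. Let $Y\sim\mathrm{Bin}(H,w_0)$ count the hidden states whose first $\ell$ coins show $0$. Under $\mathbb P_0$, the state $Z$ is independent of the coins and the trajectory. Hence $\mathbb P_0(\mathcal E\cap\mathcal F)=\mathbb E_0[Y\mathbf 1_{\mathcal E}]/H$. By the Cauchy–Schwarz inequality,
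$$\big(\tfrac{11}{20}Hw_0\big)^2\le\mathbb P_0(\mathcal E)\,\mathbb E_0Y^2\le\mathbb P_0(\mathcal E)\,Hw_0(1+Hw_0).$$
Thus $\mathbb P_0(\mathcal E)\ge0.3\sqrt\delta/(1+\sqrt\delta)>\delta$, because $\sqrt\delta+\delta<0.3$. On $\mathcal E$, (3) gives regret at least $K\ell/20\ge SA\ell/100$. Averaging over $\phi$ gives an MDP as in alternative 1. ∎

### 6.2 Proof of Theorem 2

Let $\ell_0=32\tau\sqrt{\lambda_1/\lambda_0}$ and $\ell=\lceil\ell_0\rceil$. Since $\tau\ge\lambda_0^3$, we have $\ell_0\ge\lambda_0\ln S$ and $\ell\le2\ell_0$. In the two alternatives of Lemma 3, the ratio $\mathrm{Regret}(T)/\sqrt{DSAT}$ is respectively at least
$$\frac1{100}\sqrt{\frac{\ell\lambda_0}{8\tau}}\ge\frac{(\lambda_0\lambda_1)^{1/4}}{50}\qquad\text{and}\qquad\frac12\sqrt{\frac{\tau\lambda_1}{8\ell}}\ge\frac{(\lambda_0\lambda_1)^{1/4}}{2\sqrt{512}}$$
with probability greater than $\delta$. As $2\sqrt{512}<50$, the first claim follows. The claim in expectation follows because the regret is nonnegative on these MDPs. ∎

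### 6.3 Proof of Corollary 4

Put $M=a^2+b/\lambda_1$ and $v=a^2M\lambda_1/\lambda_0$. We must show $v\ge10^{-8}$, so we may assume $M\le\lambda_0$. Then $\tau/(256M)\ge\lambda_0^2$, and Lemma 3 applies to an integer $\ell$ with $y=\ell/\tau\in[\frac1{256M},\frac1{128M}]$.

The event in the lemma intersects the event of the assumed guarantee. Alternative 2 would give $\frac12\le a\sqrt{8y}+8by/\lambda_1\le\frac14+\frac1{16}$, which is false. Alternative 1 gives $y/100\le a\sqrt{8y\lambda_1/\lambda_0}+8by/\lambda_0$. Dividing by $y$, we get $1/100\le\sqrt{2048v}+8v$, and so $v\ge10^{-8}$. ∎

## 7 Proofs of Section 3: The Upper Bound

**Pairwise confidence levels.** Draw in advance the successors that each pair will produce in a call. Let $\xi_x$ be the least $\xi\ge1$ such that
$$\big|\sqrt{\bar p_x(s')}-\sqrt{p_x(s')}\big|\le\sqrt{\xi/n}$$
for all $s'$ and all sample sizes $n\le T^3$ that are powers of two. Since $\ln T\le2\tau$, we have $L\le5\tau$, and Fact B gives $\mathbb P(\xi_x>\xi)\le C\tau e^{-\xi}$. Thus
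$$\mathbb P(\xi_x>20\Lambda)\le\tau^{-18},\qquad \mathbb P(\max_x\xi_x>L)\le C/T .$$
Let $\mathcal C$ be the event $\max_x\xi_x\le L$.

The definition of $\xi_x$ gives $|\bar p_x-p_x|\le2\sqrt{p_x\xi_x/n}+\xi_x/n$ coordinatewise. Suppose $v$ has span at most $b$ on the support of $p_x$. Centring $v$ and applying Cauchy–Schwarz gives
$$|(\bar p_x-p_x)v|\le2\sqrt{\frac{\Gamma\xi_x\mathrm{Var}_{p_x}(v)}n}+\frac{\Gamma\xi_xb}n\le\frac{\theta\,\mathrm{Var}_{p_x}(v)}{16b}+\frac{17\Gamma\xi_xb}{\theta n}. \tag{5}$$

### 7.1 Proof of Lemma 6

**Step 1: Introducing two changes of scale.** Let $\omega(y)=(1+y)\ln(1+y)-y$, $G(y)=y+\theta\omega(y)$ and $F(y)=y-\theta\omega(y)$. On $[0,2\tau^5]$ we have $0\le\omega'\le6\Lambda$, so
$$1\le G'\le1+0.06\epsilon,\qquad 1-0.06\epsilon\le F'\le1 .$$
If $b\ge1$ and $0\le v\le b$ on the support of $p$, then $\omega''\ge1/(2b)$ on $[0,b]$ gives
$$p\,\omega(v)\ge\omega(pv)+\mathrm{Var}_p(v)/(4b). \tag{6}$$

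**Step 2: Constructing a ceiling for $y$.** Take $h^*$ from Fact A, and let $x^*(s)$ be a maximising pair at $s$. Put $y^*=2+\max h^*-h^*\in[2,D+2]$. Since $g\le g^*-\epsilon$, the pair $x=x^*(s)$ satisfies
$$p_xy^*\le y^*(s)-c(x)-3\epsilon/4. \tag{7}$$

Call $s$ *unlucky* if $\xi_{x^*(s)}>20\Lambda$. Let $\gamma=1-\epsilon/(4\tau^5)$. Given the unlucky set, define $\psi(s)=\mathbb E[\gamma^\sigma]$, where $\sigma\ge0$ is the time at which an independent run of the optimal policy from $s$ hits that set. Then $\psi=1$ at unlucky states, and $\psi(s)=\gamma\,p_{x^*(s)}\psi$ elsewhere. Averaging over the unlucky set gives
$$\mathbb E\,\psi(s)\le\tau^{-18}/(1-\gamma)\le4\tau^{-12}.$$

Define $Z=y^*+\tau^5\psi$ and $Y=G^{-1}(Z)$. Then $1\le Y\le Z\le2\tau^5$ and $\mathbb E\,Y(s)\le4D$. The bound on $G'$ and $c(x)+\epsilon/2\le2$ show that, for $w\in[0,2\tau^5]$,
$$G(w)\le Z(s)-c(x)-\epsilon/2\quad\Longrightarrow\quad w\le Y(s)-c(x)-\epsilon/4. \tag{8}$$

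**Step 3: Proving that $y\le Y$ throughout, on $\mathcal C$.** By induction over rounds, it suffices to prove $c(x)+\tilde p_xY\le Y(s)$ for $x=x^*(s)$ and every value $n$ of $n_x$.

*Case 1: $s$ is not unlucky.* Here $p_x\psi\le\psi(s)+1-\gamma$, so (7) gives $p_xZ\le Z(s)-c(x)-\epsilon/2$. By (8), it is enough to show $G(\tilde p_xY)\le p_xZ$. This is clear if $\tilde p_x=0$.

Otherwise, let $b\ge1$ be the maximum of $Y$ on the support of $\tilde p_x$, and let $v=\min\{Y,b\}$. Mass $\rho/n$ was removed from $\bar p_x$ at a state where $v=b$. By (5) and $\rho\ge17\Gamma\xi_x/\theta$,
$$\tilde p_xY=\tilde p_xv\le\bar p_xv-\frac{\rho b}n\le p_xv+\frac{\theta\,\mathrm{Var}_{p_x}(v)}{16b}.$$
Using $G'\le2$ and (6), we obtain $G(\tilde p_xY)\le p_xG(v)\le p_xZ$.

*Case 2: $s$ is unlucky.* Let $Y_1=G^{-1}(y^*+\tau^5)$. Then $Y\le Y_1$, $Y_1\ge\tau^5/2$ and $\mathrm{sp}(Y_1)\le D$. Since $Z(s)=y^*(s)+\tau^5$, Jensen's inequality, (7) and (8) give
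$$0\le p_xY_1\le Y(s)-c(x)-\epsilon/4 .$$
This settles $n=0$. For $n\ge1$, mass at least $1/n$ was removed from $\bar p_x$. The first inequality in (5) then gives
$$\tilde p_xY\le\bar p_xY_1-\frac{\tau^5}{2n}\le p_xY_1+\frac\epsilon4+\frac{5\Gamma LD^2}{\epsilon n}-\frac{\tau^5}{2n}\le Y(s)-c(x),$$
because $LD^2/\epsilon\le5\tau^4$.

**Step 4: Bounding the loss in one round.** Work on $\mathcal C$. Let $y_t$ be the vector at the start of round $t$, and let $x$ be the pair played. Put $V_t=\mathrm{Var}_{p_x}(y_t)$, and let $b_x$ be the maximum of $Y$ on the support of $p_x$. The removed mass is at most $\Gamma\rho/n_x$, so (5) gives
$$(p_x-\tilde p_x)y_t\le\frac{\theta V_t}{16b_x}+e_t,\qquad e_t=\frac{C(\xi_x+\Lambda)b_x}{\theta\max\{1,n_x\}} .$$
This also holds for $n_x=0$. With (6), it yields $p_xF(y_t)\le F(\tilde p_xy_t)+e_t-\theta V_t/(8b_x)$.

The update ensures $y_{t+1}(s_t)-\tilde p_xy_t\ge c(x)$. Hence $F(y_{t+1}(s_t))-F(\tilde p_xy_t)\ge c(x)-\epsilon/4=g-r_t$. Writing $m_t=F(y_t(s_{t+1}))-p_xF(y_t)$, we conclude that
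$$g-r_t\le\big[F(y_{t+1}(s_t))-F(y_t(s_{t+1}))\big]+\Big[m_t-\frac{\theta V_t}{8b_x}\Big]+e_t. \tag{9}$$

**Step 5: Summing the three terms of (9).** Let $\bar y=\Lambda^2SD$. By Markov's inequality, $\sum_sY(s)\le\bar y$ except with probability $4/\Lambda^2$. Assume this bound holds.

*First term.* Set $y_0=y_1=0$ and shift the index in the negative part. As $y_t$ is nondecreasing in $t$, the sum is at most $\sum_t[y_{t+1}(s_t)-y_{t-1}(s_t)]\le2\bar y$.

*Second term.* Replace $m_t$ by $0$ when $\max y_t>\min\{\bar y,2\tau^5\}$. This changes nothing on our events. The resulting martingale differences are bounded by $\bar y$ and have conditional variance at most $V_t$. Since $b_x\le\bar y$, Fact C with $\lambda=\theta/(8\bar y)$ bounds all partial sums by $8\Lambda\bar y/\theta$, except with probability $1/\tau$.

*Third term.* On $\mathcal C$ we have $(\xi_x+\Lambda)b_x\le21\Lambda(D+2)+W_x$, where
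$$W_x=2L(D+2)\mathbf 1\{\xi_x>20\Lambda\}+2L\tau^5\!\!\sum_{s':\,p_x(s')>0}\!\!\psi(s'),\qquad\mathbb E\,W_x\le C\tau^{-6}.$$
The sum of $1/\max\{1,n_x\}$ over the $N_x$ plays of $x$ is at most $C\ln(2+N_x)\le C\tau$. By concavity, $\sum_x\ln(2+N_x)\le SA\ln(2+\tau)$. Applying Markov's inequality to $\tau\sum_xW_x$, we get $\sum_te_t\le C\Lambda^2DSA/\theta$ except with probability $C/\Lambda^2$.

The three bounds add up to at most $C\Lambda^4DSA/\epsilon<\Lambda^5DSA/\epsilon$. ∎

### 7.2 Proof of Lemma 7

Let $\epsilon^*=\Lambda^5DSA/R$. The claim is trivial if $R>T$ or $\epsilon^*>1/4$. Otherwise $R\ge D$ and $\epsilon^*\ge1/\tau$. Let $k\le J$ be the last index with $\epsilon_k\ge\epsilon^*$, so that $\epsilon_k\le\frac43\epsilon^*$.

**Step 1: Excluding misleading calls.** By Lemma 6, a call with $\epsilon\ge\epsilon^*$ and $g\le g^*-\epsilon$ fails with probability at most $C/\Lambda^2$.

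Now consider a time-limited call with $g>g^*+\epsilon$, lasting $N$ rounds. Since $\sum_{t\le N}(g-r_t)\le R+1$, Fact A gives $\epsilon\,\mathbb EN\le R+1+D\le3R$. The call therefore reaches its time limit with probability at most $3/\Lambda^2$.

There are $O(\Lambda)$ calls. With probability at least $1-C/\Lambda$, neither event occurs in any of them.

**Step 2: Summing the regret.** On this event, induction gives $g_j\le g^*$ for all $j$, and $g^*\le g_j+4\epsilon_j$ for $j\le k$. In particular, the last loop never goes below $j=k$.

A call with target $g$ and length $N$ has regret at most $R+1+(g^*-g)_+N$. For time-limited calls with $j\le k$, this is $O(\Lambda^2R)$. Every other call has $g\ge g_k-\epsilon_k\ge g^*-5\epsilon_k$. The total is $O(\Lambda^3R+\epsilon^*T)$. ∎

### 7.3 Proof of Lemma 8

**Step 1: Rejecting large diameters.** Suppose that, for every $z$, each of the trips $o\to z$ and $z\to o$ can be made in $36d$ rounds with probability at least $1/2$. Then any state can be reached from any other in $72d$ rounds with probability at least $1/4$, so $D\le288d$.

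Hence, if $D>288d$, there is a state $z$ whose attempts each succeed with conditional probability below $1/2$. For this state, $(3/2)^{\text{score}}$ is a supermartingale, since $\frac12\cdot\frac32+\frac12\cdot\frac49<1$. Its score reaches $L$ with probability at most $(2/3)^L$.

**Step 2: Counting informative attempts.** Now let $D\le d$. We borrow the statistic of the extended doubling trick. Call an attempt *informative* if $\sum_t1/(1+N_{x_t})>\zeta=1/(1200\Gamma L)$, with counts taken at its start. Such an attempt increases $\sum_x\ln(1+N_x)$ by at least $\ln(1+\zeta)$. The whole call lasts at most $SA\tau^3$ rounds, so it has at most $I=C\Lambda SAL$ informative attempts.

**Step 3: Bounding the other failures.** Suppose $p$ satisfies the constraints at the start of an attempt. Under $p$, the three trips can be made in expected time at most $3D$. By optimism and Markov's inequality, the chosen policy fails under $q$ with probability at most $1/12$.

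Let $a_x=\sum_{s'}\sqrt{p_x(s')q_x(s')}$. The triangle inequality gives
$$1-a_x=\tfrac12\|\sqrt{p_x}-\sqrt{q_x}\|_2^2\le4\Gamma L/(1+N_x).$$
Stop the attempt just before the round that would make it informative, and let $P,Q$ be the laws of the stopped path under $p,q$. The kernels $\sqrt{p_xq_x}/a_x$ define a third law $M$. On every stopped path,
$$\sqrt{PQ}=M\textstyle\prod_ta_{x_t}\ge(1-\frac1{300})M .$$
The total variation distance between $P$ and $Q$ is at most $\big(1-(\sum\sqrt{PQ})^2\big)^{1/2}\le\sqrt{2/300}<1/12$. Under $p$, the attempt is therefore an uninformative failure with probability at most $1/6$.

**Step 4: Accepting small diameters.** Let $k$ be the number of attempts made before the call ends or $p$ first violates the constraints, and let $f$ of them fail. The total score is $k-3f\le SL$, and $\mathbb Ef\le I+\mathbb Ek/6$. Hence $\mathbb Ek\le2SL+6I$. On $\mathcal C$, rejection requires $k\ge\Lambda^3SAL$, which has probability at most $C/\Lambda^2$. ∎

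### 7.4 Proof of Theorem 5

If $D$ is known, apply Lemma 7 with $R=\sqrt{DSAT}$.

Otherwise, use the full learner. By Lemma 8, with probability at least $1-C/\Lambda$, the uninterrupted calls of Certify would end with some $d\in[D/288,2D]$ within $T_1=C\Lambda^3DSAL$ rounds. The time actually spent on them is at most
$$\min\{R_0,T_1\}\le\sqrt{R_0T_1}\le C\Lambda^{3/2}L^{1/4}\sqrt{DSAT}. \tag{10}$$

If a call accepts in time, Lemma 7 bounds the remaining regret by $C\Lambda^5\sqrt{DSAT}$. If none does, then $R_0\le T_1$, so $R_0$ obeys (10). By Lemma 7 and the trivial bound $T$, the remaining regret is then at most
$$C\Lambda^5\big(R_0+\min\{T,DSA\sqrt L\}\big)\le C\Lambda^{13/2}L^{1/4}\sqrt{DSAT}.$$
Finally, $L\le C\Lambda\ln(SA)$, and the failure probability $C/\Lambda$ is at most $1/20$ for large $\tau$. ∎

## 8 The Effect of Subset-wise Constraints

### 8.1 Proof of Theorem 9

**Step 1: Constructing a multiscale walk.** Let $d=D/7$, and let $J=2^\nu$ be the largest power of two not exceeding $\min\{S,d^{1/4}\}$. For large $C_0$, the integer $\nu$ is large and of order $\ln\min\{D,S\}$, and $\sqrt d\ge\lceil\log_2S\rceil$.

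Put $\alpha=J^2/(\nu d)$. On $\mathbb Z_J$, the walk jumps by each of $\pm2^j$ with probability $\alpha4^{-j}$, for $0\le j\le\nu-2$, and otherwise stays. It moves with probability at most $3\alpha\le1/(2\lceil\log_2S\rceil)$. The function $i\mapsto\cos(2\pi ki/J)$ is an eigenfunction with eigenvalue $1-\kappa_k$, where
$$\kappa_k=2\alpha\textstyle\sum_j4^{-j}\big(1-\cos(2\pi k2^j/J)\big).$$

We have $\kappa_1\le40/d$ and $\kappa_k=\kappa_{J-k}$. For $1\le k\le J/2$, every $j$ with $k2^j\le J/2$ contributes at least $16k^2/(\nu d)$. There is always one such $j$, and there are at least $\nu/3$ when $k\le\sqrt J$. Hence $\sum_{k=1}^{J-1}1/\kappa_k\le d$ for large $\nu$.

The function $\sum_{k=1}^{J-1}(1-\cos(2\pi ki/J))/\kappa_k$ vanishes at $0$ and has drift $-1$ elsewhere. It is therefore the expected hitting time of $0$. All expected hitting times are thus at most $2d$.

**Step 2: Computing the bonus.** Let $h(i)=\frac d{160}\cos(2\pi i/J)$. Its expected one-step change is at most $1/4$ in absolute value. Its one-step variance is at most $2\nu\alpha\big(\frac{2\pi d}{160J}\big)^2<d$.

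Call $i\in[J/8,3J/8]$ *steep*. For such $i$ and $1\le j\le\nu-4$, the intervals $[h(i-2^{j-1}),h(i-2^j))$ are disjoint and have length at least $d2^j/(160J)$. For $z$ in the $j$-th interval, the next value of $h$ exceeds $z$ with probability between $\alpha4^{-j}$ and $1/2$. So at steep points
$$\Phi\ge(\nu-4)\frac{d}{160J}\sqrt{\alpha/2}>\Phi_0:=\frac{\sqrt{\nu d}}{300}\ge10\sqrt d .$$

**Step 3: Building the MDP.** Split the states into $J$ levels of sizes $\lfloor S/J\rfloor$ or $\lceil S/J\rceil$. Number the states within each level from $0$, and regard $h$ as a function of the state. Under every action the level follows the walk.

The next state is uniform in its level, with one exception. If the level does not change, actions 2 and 3 send state number $e$ to $2e$ and $2e+1$, modulo the size of the level. Actions $4,\dots,A$ thus have the same transitions as action 1, and we call them *copies*.

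To reach a given state, wait for its level and then steer for at most $\lceil\log_2S\rceil$ rounds. Steering succeeds with probability at least $1/2$, so the diameter is at most $6d$.

Let $\mu$ choose a uniform level and then a uniform state in it, so that $\mu(s)\ge1/(2S)$. Mix every transition law with a small multiple of $\mu$. By continuity, we can keep the diameter at most $D$, the expected change of $h$ within $\pm1/3$, and the strict inequalities of Step 2. All transition probabilities are now at least some $p_0>0$, and they do not depend on $T$.

Put $\beta=\beta_{\lceil\sqrt T\rceil}$, $N_1=T/(300S(A-3))$ and $\Delta=\frac14\Phi_0\sqrt{\beta/N_1}$. Define the deterministic rewards
$$r(s,a)=\tfrac12+h(s)-p_{s,a}h-\Delta\mathbf 1\{a\ne1\}.$$
They lie in $[0,1]$ for large $T$, and $g^*=1/2$. If $X$ counts the plays of actions other than 1, telescoping $h$ leaves a martingale with bounded increments:
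$$\mathrm{Regret}(T)=\Delta X+O_{\mathbb P}(\sqrt T). \tag{11}$$

**Step 4: Discarding $o(T)$ rounds.** Call an episode *regular* if it starts at time at least $\sqrt T$ and all pairs of its policy have initial count at least $\sqrt T$. By U.3, a positive count at most doubles in an episode. The $j$-th play of a pair therefore adds at most $2/j$ to the sum in U.3, so there are $O(\ln T)$ episodes. Those starting before $\sqrt T$ end by $2\sqrt T$.

In every round of any other irregular episode, the next state has probability at least $p_0$ of being one whose policy pair has initial count below $\sqrt T$. When that happens, the episode ends or that pair is played. These outcomes occur $O(\sqrt T)$ times in total. Irregular episodes thus contain $O(\sqrt T)$ rounds in expectation.

By Fact D, with probability tending to one, all pairs and all sample sizes $N\ge\beta$ satisfy
$$|(\bar p-p)h|\le2\sqrt{d\ln\ln N/N},\qquad\|\bar p-p\|_1\le S\sqrt{\ln\ln N/N}. \tag{12}$$
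We work on this event. The terms $o(1)$ below are uniform over regular episodes.

**Step 5: Locating the optimistic values.** In a regular episode, (4), (12) and U.1 show that the optimistic matrix $\tilde P$ and the optimistic rewards of the policy are within $o(1)$ of the true ones. By U.2 and $\Delta\to0$, the vector $v=u-h$ satisfies $\mathrm{sp}(\tilde Pv-v)=o(1)$. All entries of $\tilde P$ are at least $p_0/2$, so $\mathrm{sp}(\tilde Pv)\le(1-p_0/2)\,\mathrm{sp}(v)$. Hence $\mathrm{sp}(u-h)=o(1)$.

**Step 6: Comparing action 1 with its copies.** Fix a regular episode starting at $t$ and a state $s$ in a steep level. Write $p=p_{s,1}$ and $\Phi_s=\Phi(p,h)\ge\Phi_0$. Consider action 1 or a copy, with count $N$, and put $\eta=\min\{p_0,\sqrt{2\beta_t/N}\}$. We claim that
$$\tilde r+\tilde pu-r-pu\ \ge\ \tfrac12\eta\Phi_s,\qquad\text{and is at most }2\eta\Phi_s\text{ if }N\ge\sqrt T. \tag{13}$$

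If $N\le\beta_t$, all widths exceed $1$. Then $\tilde pu-pu=\max u-pu\ge p_0\,\mathrm{sp}(u)\ge\frac12\eta\Phi_s$.

If $N>\beta_t$, then $\bar p=p+o(1)$, so $\Phi(\bar p,u)=\Phi_s+o(1)$. As $\ln\ln N\le2\beta_t$, (12) and Step 5 give
$$|(\bar p-p)u|\le(2\sqrt d+o(1))\,\eta\le\eta\Phi_s/4 .$$
Every proper subset $U$ has $\bar p(U)\le1-p_0/2$, so $\bar p(U)+\eta\sqrt{\bar p(U)(1-\bar p(U))}\le1$. Thus (4) gives $\tilde pu\ge\bar pu+\eta\,\Phi(\bar p,u)$, which proves the lower bound. For $N\ge\sqrt T$, we have $\eta=\sqrt{2\beta_t/N}$ and the terms of order $\beta_t/N$ are $o(\eta)$. This proves the upper bound.

Suppose a copy has count at most $N_1$ and action 1 has count at least $64N_1$. By (13), the optimistic value of the copy exceeds that of action 1 by at least $\frac14\Phi_0\sqrt{2\beta/N_1}-\Delta>0$. Action 1 is then not chosen at $s$.

**Step 7: Counting suboptimal plays.** Let $N_T(s)$ be the number of visits to $s$. The level process is an irreducible Markov chain with uniform stationary law, whatever the actions. Hence $\frac1T\sum_tp_{s_t,1}\to\mu$ in probability. As $p_{s_t,a_t}=p_{s_t,1}$ in all but at most $X$ rounds, the martingale law of large numbers gives
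$$\textstyle\sum_s|N_T(s)-\mu(s)T|\le2X+o_{\mathbb P}(T).$$

At least $S/8$ states lie in steep levels. At each of them, either every copy is played more than $N_1$ times, or Step 6 shows that action 1 is played at most $128N_1$ times in regular episodes. Since $\mu(s)T-128N_1\ge T/(300S)$, both cases give
$$(\text{suboptimal plays at }s)+(\text{irregular rounds at }s)+|N_T(s)-\mu(s)T|\ge\frac{T}{300S}.$$
Summing over these states yields $3X+o_{\mathbb P}(T)\ge T/2400$. So $X\ge T/8000$ with probability tending to one. Finally, $\Delta T$ has order $\sqrt{\nu DSAT\beta}$ and $\beta\to\infty$, so (11) proves the theorem. ∎

### 8.2 Proof of Lemma 10

The idea that large changes of value must be rare is taken from Tossou et al. (2019). Let $(Y,Y')=(u(s),u(s'))$, with $s\sim\mu$ and $s'\sim P(\cdot|s)$. For $z$ not a value of $u$,
$$|Y'-z|\,\mathbf 1\{z\text{ lies between }Y\text{ and }Y'\}=(Y'-z)_+-(Y-z)_+-\mathbf 1\{Y>z\}(Y'-Y).$$
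By stationarity and $|Pu-u|\le1$, this has expectation at most $1$. Integrating over $z$ gives $\mathbb E(Y'-Y)^2\le2D$.

Now take $z$ at the midpoint of a gap between consecutive values of $u$. The length of the gap times its crossing probability is at most $2$. Summing over gaps gives $\mathbb E|Y'-Y|\le2S$. As also $|Y'-Y|\le D$, we have $\mathbb E|Y'-Y|\le2k$, where $k=\min\{D,S\}$.

Let $\chi_s(z)$ be the probability, given $s$, that $z$ lies between $Y$ and $Y'$. Let $w_s(z)=|z-u(s)|+D/k$. Integrating over $[\min u,\max u]$ and using Cauchy–Schwarz,
$$\Phi(P(\cdot|s),u)^2\le\Big(\int\sqrt{\chi_s}\Big)^2\le\int\frac1{w_s}\int\chi_sw_s\le2\ln(1+k)\int\chi_sw_s .$$
The $\mu$-average of the last integral is $\frac12\mathbb E(Y'-Y)^2+\frac Dk\mathbb E|Y'-Y|\le3D$. ∎

## 9 Useful Existing Results

**Fact A (Puterman, 1994; Bartlett and Tewari, 2009).** In a communicating MDP, the equation $g^*+h^*(s)=\max_a[r(s,a)+p_{s,a}h^*]$ has a solution with $\mathrm{sp}(h^*)\le D$. By optional stopping, $\mathbb E\sum_{t\le N}(g^*-r_t)\ge-D$ for every learner and bounded stopping time $N$. Least expected hitting times are attained by stationary deterministic policies.

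**Fact B (Chernoff bound).** The mean $\bar q$ of $n$ independent Bernoulli$(q)$ variables satisfies $\mathbb P(|\sqrt{\bar q}-\sqrt q|>\sqrt{\xi/n})\le2e^{-\xi}$. This is the relative-entropy form of the bound, combined with $\mathrm{kl}(a,b)\ge(\sqrt a-\sqrt b)^2$.

**Fact C (Freedman, 1975).** Let $m_t$ be martingale differences with $|m_t|\le b$ and conditional variances $V_t$. For $0<\lambda\le1/b$ and $z>0$, with probability at least $1-e^{-z}$, every $N$ satisfies $\sum_{t\le N}(m_t-\lambda V_t)\le z/\lambda$.

**Fact D (Hartman and Wintner, 1941).** For centred i.i.d. variables $X_i$ of variance $\sigma^2$, almost surely $\limsup_N|X_1+\dots+X_N|/\sqrt{2N\ln\ln N}=\sigma$.
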